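# Averaging Non-Nested Regression Splines: Jackknife Weights, Oracle Efficiency, and Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies weighted averages of least-squares splines with $1,2,\dots,M$ evenly spaced pieces, where $M$ grows at a suitable rate. These models are not nested. We consider a scalar regressor with a smooth positive density, heteroskedastic sub-Gaussian errors, and splines of degree $p=1$, 2 or 3. The regression function has more than $p+3/2$ derivatives, and its derivative of order $p+1$ is non-zero at an endpoint. We show that jackknife model averaging is not asymptotically optimal. If the errors are normal, with positive variance at some point where that derivative is non-zero, its integrated squared error exceeds the integrated mean-squared error (IMSE) of the best average by a factor bounded away from one.

We then remove this loss. Our estimator first averages the splines over arithmetic progressions in the number of pieces, and then applies cross-validation to these averages. It asymptotically attains the smallest IMSE over the entire weight simplex. Its integrated squared bias and variance are of the same order. Nevertheless, its conventional robust t-ratio is asymptotically standard normal at almost every point where the error variance is positive. No undersmoothing, bias correction, or adjustment for the estimated weights is required.

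## 1 Introduction

A researcher fitting a regression spline will often try one knot, then two, then three, spacing them evenly each time. Hansen (2014) recommends averaging such fits with weights chosen by leave-one-out cross-validation. This is the jackknife model averaging (JMA) estimator of Hansen and Racine (2012). Two questions follow. Does the estimator do as well as the best possible average? And can an efficient average be reported with a confidence interval?

Hansen's optimality theorem covers nested sieves, with weights on a grid. Evenly spaced splines are not nested. In his simulation JMA clearly improves on selection, but its IMSE stays well above that of the best average, which he reads as very slow convergence. He also leaves open how the weights should be restricted when the models are not nested.

We answer both questions for linear, quadratic and cubic splines in one regressor. Throughout, the design density is positive and smooth, and the errors are sub-Gaussian and may be heteroskedastic. If $p$ is the degree of the spline, the regression function has more than $p+3/2$ derivatives, and its derivative of order $p+1$ is non-zero at one endpoint at least.

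Our first result is that the ratio of the error of JMA to that of the best average does not converge to one. With normal errors of positive variance, this is true for every regression function just described.

Our second result is that the best average is nonetheless attainable. We prove that nothing is lost asymptotically if the weights are required to be mixtures of uniform distributions on long arithmetic progressions. Cross-validation over this smaller set does not overfit. We call the resulting method progression model averaging (PMA).

Our third result is that the PMA estimator can be used for inference as it stands. Its bias is not small in the integrated sense, but it is negligible at any point that is not too well approximated by fractions. Thus the usual robust confidence interval has correct asymptotic coverage at almost every point where the error variance is positive.

Least-squares averaging with estimated weights was proposed by Hansen (2007). Wan, Zhang and Zou (2010) and Zhang (2021) prove optimality for non-nested models when the number of models is small relative to the best attainable risk. Peng (2026) shows that Mallows averaging of $M$ estimators has excess risk $O(M/n)$, and that this is the minimax rate for $M\le\sqrt n$. In our problem the best IMSE is of smaller order than $M/n$, and the number of models that matter is of exactly the critical order. These results therefore do not decide the question.

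Peng and Yang (2022) and Cui and Yang (2026) compare the best average with the best single model, for nested and non-nested collections respectively. That averaging over partitions can cancel bias is known from Scott (1985) and Arlot and Genuer (2014). Tying weights together is familiar from blockwise shrinkage; see Cavalier and Tsybakov (2001).

The Bernoulli polynomial form of spline bias is due to Barrow and Smith (1978), Agarwal and Studden (1980), and Zhou, Shen and Wolfe (1998). Inference for a single spline relies on undersmoothing (Huang, 2003) or bias correction (Cattaneo, Farrell and Feng, 2020). Hall and Horowitz (2013) keep an optimal bandwidth and calibrate the intervals so that they cover at most points. In parametric problems, averaging estimators typically have non-normal limits (Hjort and Claeskens, 2003; Liu, 2015).

The paper proceeds as follows. Section 2 defines the estimators and Section 3 describes their IMSE. Section 4 shows that JMA is inefficient. Section 5 introduces PMA, Section 6 establishes its optimality, and Section 7 treats confidence intervals. Section 8 summarizes. The assumptions are collected in Section 9 and the proofs in Section 10.

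## 2 Spline Regression and Averaging

The observations $(y_i,x_i)$, $i=1,\dots,n$, are independent and identically distributed, with
$$y_i=g(x_i)+e_i,\qquad \mathbb E(e_i\mid x_i)=0,\qquad \mathbb E(e_i^2\mid x_i)=\sigma^2(x_i).$$
The regressor has density $f$ on $[0,1]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$.

Let $S_m$ be the space of splines of degree $p$ with simple knots at $1/m,\dots,(m-1)/m$. Thus $m$ counts pieces, which is one more than the number of knots. Set $r=p+1$. Let $z_m(x)$ be a basis of $S_m$, let $z_{mi}=z_m(x_i)$, and let $\widehat g_m$ be the least-squares estimator in $S_m$. Its leave-one-out prediction errors are
$$\tilde e_{mi}=\frac{y_i-\widehat g_m(x_i)}{1-h_{mi}},\qquad h_{mi}=z_{mi}'\Big(\sum_j z_{mj}z_{mj}'\Big)^{-1}z_{mi}.$$

We use all the models $m=1,\dots,M$, where $M=M_n$. For $w$ in the unit simplex $\mathcal H\subset\mathbb R^M$, define
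$$\widehat g_w=\sum_m w_m\widehat g_m,\qquad CV_n(w)=\frac1n\sum_{i=1}^n\Big(\sum_m w_m\tilde e_{mi}\Big)^2 .$$
The JMA weight vector $\widehat w$ is any minimizer of $CV_n$ over $\mathcal H$.

## 3 Integrated Mean Squared Error

The integrated squared error is $ISE_n(w)=\|\widehat g_w-g\|^2$. A spline design matrix is singular, or nearly so, with a very small but positive probability. To keep such samples from driving the expectation, we assign arbitrary values to quantities that are undefined and set
$$IMSE_n(w)=\mathbb E\min\{ISE_n(w),n\},\qquad IMSE_n^{opt}=\inf_{w\in\mathcal H}IMSE_n(w).$$

Let $P_m$ be the orthogonal projection onto $S_m$ in $L^2(f)$, and let $b_m=g-P_mg$ be the approximation error. A vector subscript always denotes the corresponding linear combination, as in $b_w=\sum_m w_mb_m$ and $P_w=\sum_m w_mP_m$. Treating $\sigma^2$ as a multiplication operator, define
$$R_n(w)=n\|b_w\|^2+w'Vw,\qquad V_{ml}=\operatorname{tr}(P_mP_l\sigma^2). \tag{1}$$
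The two terms are $n$ times the integrated squared bias and the integrated asymptotic variance. The relevant number of pieces turns out to be of the order of
$$k=k_n=n^{1/(2r+2)} .$$

**Proposition 1** *Under Assumptions 1 and 2, the following hold uniformly over $w\in\mathcal H$.*

*(a) $IMSE_n(w)=n^{-1}R_n(w)(1+o(1))$.*

*(b) With $W_j=\sum_{m\ge j}w_m$,*
$$\|b_w\|^2\asymp\sum_m w_m^2m^{-2r},\qquad w'Vw\asymp D(w):=\sum_jW_j^2. \tag{2}$$

*(c) $\min_{\mathcal H}R_n\asymp k$. For any fixed $A$, if $R_n(w)\le Ak$ then both terms in (1) are of exact order $k$.*

By (2), the approximation errors of different models combine as if they were orthogonal. Good weights must therefore be spread over a number of models of order $k$. The best IMSE is then of order $k/n$, compared with $n^{-2r/(2r+1)}$ for the best single spline.

## 4 Asymptotic Inefficiency of JMA

Proposition 1 points to a difficulty. The weights can move the fitted function in about $k$ nearly orthogonal directions, and cross-validation will fit some noise in each. A cost of order $1/n$ per direction is as large as the best IMSE itself. The following theorem shows that this cost is actually incurred. Its additional condition, Assumption 4, is that the errors are normal and $\sigma g^{(r)}$ is not identically zero.

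**Theorem 1** *Under Assumptions 1, 2 and 4, there are constants $c>0$ and $C<\infty$, depending on the distribution of the data, such that with probability approaching one*
$$1+c\le\frac{IMSE_n(\widehat w)}{IMSE_n^{opt}}\le C\qquad\text{and}\qquad 1+c\le\frac{ISE_n(\widehat w)}{IMSE_n^{opt}}\le C .$$

The first ratio evaluates the IMSE function at the estimated weights, as in Theorem 5 of Hansen (2014). The second uses the error actually made, which is what a simulation measures.

Hansen's simulation has a uniform regressor, $g(x)=a\sin(2\pi x+\pi/4)$, normal errors with variance $\sqrt5x^2$, and quadratic splines with up to $4n^{0.15}$ knots. With evenly spaced knots, this design satisfies all the conditions of Theorem 1. The gap between JMA and the best average therefore does not close as the sample grows. There is no conflict with his theorem, which assumes nested models.

## 5 Averaging over Progressions

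The remedy is to estimate fewer weights. The difficulty is to do so without excluding the best average.

Away from the endpoints, $b_m(x)$ is approximately $m^{-r}g^{(r)}(x)$ times a periodic function of $mx$. Near $x=1/2$, the errors of the even models are in phase with one another, and so are those of the odd models. Near $x=1/3$ the phase depends on $m$ modulo 3, and so on. We therefore allow the weights to depend on such residues, and require smoothness only within residue classes.

Fix integers $L=L_n$ and $\bar d=\bar d_n$. An *admissible progression* is a set
$$\{m,\ m+d,\ \dots,\ m+(L-1)d\}\subset\{1,\dots,M\},\qquad 1\le d\le\bar d,\quad m\ge dL. \tag{3}$$
We identify it with the vector $\pi\in\mathcal H$ that gives weight $1/L$ to each of its terms. Let $\mathcal A_n$ be the convex hull of these vectors. The PMA estimator is $\widehat g_{\bar w}$, where
$$\bar w\in\operatorname*{argmin}_{w\in\mathcal A_n}CV_n(w). \tag{4}$$

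This is JMA applied to the simple averages $\widehat g_\pi$, of which there are at most $\bar dM$. Their prediction errors are averages of the $\tilde e_{mi}$, so (4) is a quadratic program and needs no further regressions.

Assumption 3 requires $\bar d$ and $k/L$ to diverge more slowly than any power of $n$. One choice is $\bar d=\lceil\log n\rceil$ and $L=\lceil k/\log n\rceil$. Neither depends on unknown quantities.

## 6 Asymptotic Optimality of PMA

The first step is that the restriction to $\mathcal A_n$ is asymptotically costless.

**Theorem 2** *Under Assumptions 1–3, as $n\to\infty$,*
$$\frac{\inf_{w\in\mathcal A_n}IMSE_n(w)}{IMSE_n^{opt}}\longrightarrow1 .$$

The proof does not solve for the best weights. Instead it moves the weight on each model $m$ to a random index $m+dt$, where $t$ is uniform on a symmetric range and $d$ is a random divisor of a highly divisible integer. The distribution of $d$ hardly changes when $d$ is multiplied by a small integer. As a result, all the important harmonics of the bias are damped by nearly the same factor. The bias is thus multiplied, point by point, by a function bounded by one, while the variance is almost unaffected.

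The second step is that cross-validation is uniformly accurate on $\mathcal A_n$.

**Theorem 3** *Under Assumptions 1–3, as $n\to\infty$,*
$$\frac{IMSE_n(\bar w)}{IMSE_n^{opt}}\xrightarrow{p}1,\qquad \frac{ISE_n(\bar w)}{IMSE_n^{opt}}\xrightarrow{p}1,\qquad \frac{\mathbb E\min\{ISE_n(\bar w),n\}}{IMSE_n^{opt}}\longrightarrow1 .$$

The benchmark is the best non-random weight vector in the full simplex over all $M$ models. The last two statements include the effect of estimating the weights on the same sample. When Assumption 4 also holds, Theorems 1 and 3 show that PMA improves on JMA by a non-vanishing proportion.

## 7 Confidence Intervals

Write $\widehat g_{\bar w}(x)=\sum_i\omega_i(x)y_i$. The conventional heteroskedasticity-robust standard error, which treats the weights as fixed, is defined by
$$\widehat s(x)^2=\sum_{i=1}^n\omega_i(x)^2\big(y_i-\widehat g_{\bar w}(x_i)\big)^2,\qquad \omega_i(x)=\sum_m\bar w_m\,z_m(x)'\Big(\sum_jz_{mj}z_{mj}'\Big)^{-1}z_{mi}. \tag{5}$$

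Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearest integer. We call $x\in(0,1)$ *regular* if there are $c>0$ and $1\le\tau<2p$ such that
$$\operatorname{dist}(jx)\ge cj^{-\tau}\qquad\text{for all integers }j\ge1. \tag{6}$$
Almost every $x$ is regular, by the Borel–Cantelli lemma. So is every irrational algebraic number in $(0,1)$, since Roth (1955) shows that such a number satisfies (6) for every $\tau>1$.

**Theorem 4** *Under Assumptions 1–3, if $x$ is regular and $\sigma(x)>0$, then*
$$\frac{\widehat g_{\bar w}(x)-g(x)}{\widehat s(x)}\xrightarrow{d}N(0,1).$$
*Moreover, with probability approaching one, $\widehat s(x)^2$ and $\|b_{\bar w}\|^2$ are both of exact order $k/n$.*

Thus the interval $\widehat g_{\bar w}(x)\pm1.96\,\widehat s(x)$ has its nominal asymptotic coverage for the true value $g(x)$. If $\sigma>0$ almost everywhere, dominated convergence gives the same coverage at a new draw $x_{n+1}$, which is the relevant case for forecasting.

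The last statement of the theorem confirms that the estimator is not undersmoothed. Its bias is large elsewhere, in narrow spikes at rational points.

**Proposition 2** *Under Assumptions 1 and 2, let $x_0\in[0,1)$ be rational with $g^{(r)}(x_0)\neq0$, and fix $A$. There is $c>0$ such that, for large $n$, every $w\in\mathcal H$ with $R_n(w)\le Ak$ satisfies*
$$\sup_{x_0\le x\le x_0+1/k}|b_w(x)|\ge c\sqrt k\cdot\sqrt{k/n}.$$

No rate-optimal weights can therefore make the bias uniformly negligible. Theorem 4 is a pointwise result, and it does not justify uniform confidence bands.

## 8 Summary

Evenly spaced splines are among the most common sieves, and they lie outside the optimality theory for nested models. Under the conditions listed below, with normal errors, cross-validation over the whole simplex loses a fixed proportion of efficiency. Cross-validation over mixtures of arithmetic progressions loses none, whether or not the errors are normal. The same estimator gives valid confidence intervals at almost every point where the error variance is positive.

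These results are asymptotic. Since $k$ grows slowly, the gains may require large samples, and we have not assessed them numerically. Efficiency is also measured among averages of splines of a given degree, and not against splines of higher degree.

## 9 Regularity Conditions

**Assumption 1** *The degree is $p\in\{1,2,3\}$, and for some $\alpha\in(1/2,1]$:*

1. *$f$ is positive and Hölder continuous with exponent $\alpha$ on $[0,1]$.*
2. *$g^{(r)}$ exists and is Hölder continuous with exponent $\alpha$.*
3. *$g^{(r)}(0)\ne0$ or $g^{(r)}(1)\neq0$.*
4. *$\sigma$ is continuous and not identically zero, and $\mathbb E(\exp(te_i)\mid x_i)\le\exp(Ct^2)$ for some $C$ and all real $t$.*

**Assumption 2** *$M_n/k_n\to\infty$ and $M_n^3/n=O(1)$.*

Assumptions 1.1 and 1.2 ensure that the leading term of the bias still dominates after averaging. Assumption 1.3 implies that every model is an approximation, and it gives the lower bound on the bias in (2). The restriction $p\le3$ is used only in Lemma 1, where a numerical constant must be shown to be non-zero.

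**Assumption 3** *$\bar d_n\to\infty$, $L_n/k_n\to0$, and $\bar d_nk_n/L_n=O(n^\epsilon)$ for every $\epsilon>0$.*

**Assumption 4** *Given $x_i$, the error $e_i$ is normal. The product $\sigma g^{(r)}$ is not identically zero.*

Assumption 4 is used only for Theorem 1.

## 10 Technical Proofs

The letters $C$, $c$ and $\eta$ denote positive constants that do not depend on $n$, $m$ or $w$ and may change between uses. We write $\|\cdot\|_2$ for a Lebesgue $L^2$ norm, $|\cdot|_1$ and $|\cdot|_2$ for vector norms, and $\operatorname{ex}(t)=\exp(2\pi\sqrt{-1}\,t)$. We drop the subscript from $R_n$ and extend (1) to all real vectors $v$. Given such a vector, we set $\|v\|_V^2=v'Vv$ and $a_m=v_mm^{-r}$. Note that $\sqrt n=k^{r+1}$.

Let $K_m$ be the kernel of $P_m$, so that $P_mh(x)=\langle K_m(x,\cdot),h\rangle$. For $s\in S_m$ and absolutely continuous $h$,
$$|K_m(x,y)|\le Cme^{-cm|x-y|},\quad \sup|s|\le C\sqrt m\|s\|,\quad \|s'\|\le Cm\|s\|,\quad \|h-P_mh\|\le C\|h'\|/m. \tag{7}$$
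These are standard consequences of the stability of B-splines (de Boor, 2001) and the exponential decay of inverses of band matrices (Demko, 1977).

Let $B_r$ be the Bernoulli polynomial of degree $r$ and $\{u\}$ the fractional part of $u$. Define
$$\mathcal B(u)=\frac{B_r(\{u\})}{r!}=-2\sum_{j\ge1}\frac{\cos(2\pi ju-\pi r/2)}{(2\pi j)^r}=\sum_{j\ne0}\mathcal B_j\operatorname{ex}(ju),\qquad|\mathcal B_j|=|2\pi j|^{-r}. \tag{8}$$
Then $u^r/r!-\mathcal B(u)$ is a spline of degree $p$ with integer knots. The first lemma supplies a boundary correction. Its construction is of the type used by Schoenberg and Silliman (1974) for quadrature on a half-line.

**Lemma 1** *There is a spline $\Psi_0$ of degree $p$ on $[0,\infty)$, with integer knots and $|\Psi_0(u)|+|\Psi_0'(u)|\le Ce^{-cu}$, such that $\Psi=\mathcal B+\Psi_0$ is orthogonal on $[0,\infty)$ to every spline of degree $p$ with integer knots and bounded support. Furthermore*
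$$\gamma:=\int_0^\infty\Psi(u)u^{-1/2}du\ne0 .$$

**Proof:** Let $\ell_t(\rho)=\sum_{j\ge1}j^t\rho^j$, and let $\rho_1,\dots,\rho_{r-1}$ be the zeros of $\ell_{2r-1}$ in $(-1,0)$. With $\zeta$ the Riemann zeta function, choose $c_1,\dots,c_{r-1}$ so that
$$\Xi(t):=\zeta(-t)+\sum_ic_i\ell_t(\rho_i)=0\qquad\text{for }t=r,\dots,2r-2. \tag{9}$$
The solutions are given below. Put $\varepsilon_j=\sum_ic_i\rho_i^j$ and
$$H(u)=\frac{B_{2r}(\{u\})-B_{2r}(0)}{(2r)!}-\sum_{j\ge1}\varepsilon_j\frac{(j-u)_+^{2r-1}}{(2r-1)!}.$$
Define $\Psi=H^{(r)}$. Then $\Psi_0(u)=(-1)^{r+1}\sum_j\varepsilon_j(j-u)_+^{p}/p!$, which has the stated decay.

Since $\ell_{2r-1}(\rho_i)=0$, the function $H$ vanishes at all non-negative integers. For $1\le q\le p$ and $t=2r-1-q$ we have $H^{(q)}(0)=(-1)^{q+1}\Xi(t)/t!=0$. Here we used $\zeta(-t)=-B_{t+1}(0)/(t+1)$, which is zero for even $t$. For a spline $s$ of bounded support, $p$ integrations by parts now give $\int\Psi s=\pm\int H's^{(p)}$. This is zero because $s^{(p)}$ is constant between integers.

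Integrating (8) term by term and using the functional equation of $\zeta$, and evaluating beta integrals for $\Psi_0$, we obtain
$$\gamma=(-1)^{r+1}\frac{\Gamma(1/2)}{\Gamma(r+1/2)}\,\Xi(r-1/2).$$
For $r=2$, (9) holds with $c_1=0$, and $\Xi(3/2)=\zeta(-3/2)\ne0$. For $r=3$ and $r=4$, Table 1 lists the terms of (9) and its solution. For integer $t$ the function $\ell_t$ is rational, and for the remaining entries the series converge geometrically. The table gives $\Xi(5/2)\approx-0.00500$ for $r=3$ and $\Xi(7/2)\approx-0.000138$ for $r=4$. ■

Table 1: The Boundary Constant

| $r$ | Term | $t=r-1/2$ | $t=r$ | $t=r+1$ | $t=r+2$ | Coefficient |
|---|---|---|---|---|---|---|
| 3 | $\zeta(-t)$ | 0.0085169 | 1/120 | 0 | | 1 |
| 3 | $\ell_t(-0.4305753)$ | −0.012504 | 0.055196 | 0.127684 | | 0.056678 |
| 3 | $\ell_t(-0.0430963)$ | −0.033735 | −0.030196 | −0.019065 | | 0.37958 |
| 4 | $\zeta(-t)$ | 0.0044410 | 0 | −1/252 | 0 | 1 |
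| 4 | $\ell_t(-0.5352804)$ | 0.123824 | 0.118585 | −0.085339 | −0.408328 | 0.033428 |
| 4 | $\ell_t(-0.1225546)$ | −0.016083 | 0.012700 | 0.076115 | 0.108725 | 0.15555 |
| 4 | $\ell_t(-0.0091487)$ | −0.0082367 | −0.0078698 | −0.0066494 | −0.0043225 | 0.75474 |

For $m\ge1$, set $\Psi_m(x)=\mathcal B(mx)+\Psi_0(mx)+(-1)^r\Psi_0(m(1-x))$.

**Lemma 2** *Uniformly in $x$, $\ b_m(x)=m^{-r}g^{(r)}(x)\Psi_m(x)+O(m^{-r-\alpha})$.*

**Proof:** Put $u_m=m^{-r}g^{(r)}\Psi_m$, so that $b_m-u_m=(I-P_m)(g-u_m)-P_mu_m$.

Fix $x$ and let $T$ be the Taylor polynomial of $g$ of degree $r$ at $x$. Then $s=T-m^{-r}g^{(r)}(x)\Psi_m$ belongs to $S_m$, and
$$|(g-u_m-s)(y)|\le C|y-x|^{r+\alpha}+Cm^{-r}|y-x|^\alpha .$$
By (7), $(I-P_m)(g-u_m)(x)=O(m^{-r-\alpha})$.

By Lemma 1 and the symmetry $\mathcal B(mx)=(-1)^r\mathcal B(m(1-x))$, the Lebesgue integral over $[0,1]$ of $\Psi_m$ times any B-spline in $S_m$ is $O(e^{-cm})$. Hence $\int K_m(x,y)\Psi_m(y)dy=O(e^{-cm})$. Since $fg^{(r)}$ is Hölder continuous, (7) gives $P_mu_m(x)=O(m^{-r-\alpha})$. ■

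**Lemma 3** *For every real vector $v$, $\|b_v\|\le C|a|_2$. If $v\ge0$, then also $\|b_v\|\ge c|a|_2$.*

**Proof:** Let $\hat a(x)=\sum_ma_m\operatorname{ex}(mx)$. By Parseval's identity,
$$F(x):=\sum_ma_m\mathcal B(mx)=\sum_{j\neq0}\mathcal B_j\hat a(jx)$$
has norm at most $C|a|_2$. Together with Hilbert's inequality, this gives
$$\int_0^\infty\Big(\sum_m|a_m|e^{-cmx}\Big)^2dx=\sum_{m,l}\frac{|a_ma_l|}{c(m+l)}\le C|a|_2^2,\qquad \Big\|\sum_ma_m\Psi_m\Big\|\le C|a|_2. \tag{10}$$
The upper bound follows from Lemma 2, since $\alpha>1/2$.

Now let $v\geq0$. By symmetry we may assume that $|g^{(r)}|\ge c$ on $[0,\delta]$ for some $\delta<1/2$. Then $b_m\ne0$ for every $m$, and $\sum_mv_m\|b_m\|^2=\langle b_v,g\rangle\le C\|b_v\|$. So for any fixed $m_0$, the total weight below $m_0$ is at most a constant times $\|b_v\|$. It therefore suffices to treat $v$ supported on $m\ge m_0$, with $m_0$ large. The constants below do not depend on $m_0$.

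Write $G=\sum_ma_m\Psi(m\,\cdot)=F+G_0$, and let $\|\cdot\|_\delta$ be the norm of $L^2[0,\delta]$. By Lemma 2,
$$\|G\|_\delta\le C\|b_v\|+Cm_0^{1/2-\alpha}|a|_2 .$$
It is thus enough to show that $|a|_2\le C\|G\|_\delta$.

We first bound $F$ from below by Wiener's argument for series with non-negative coefficients. Up to a constant factor, $F$ is a sine or cosine series with coefficients $A_N=\sum_{m\mid N}a_m(m/N)^r\ge a_N$. The function $(1-|x|/\delta)_+$ has Fourier coefficients $q_N$ with $q_0=\delta$ and $0\le q_N\le CN^{-2}$. Since $F^2$ is even,
$$C\|F\|_\delta^2\ge\sum_{N,N'\ge m_0}A_NA_{N'}(q_{N-N'}-q_{N+N'})\ge(\delta-C/m_0)\sum_NA_N^2 .$$
Hence $|a|_2\le C\|F\|_\delta\le C\|G\|_\delta+C\|G_0\|_\delta$.

It remains to control $G_0$. For $0<\epsilon\le1/4$, put $\chi(t)=\min(t,1/t)^\epsilon$ and $\psi(u)=u^{-1/2}\chi(u)$. Because $\Psi$ is bounded and has a bounded primitive,
$$I(u):=\int_0^u\Psi(t)t^{-1/2}dt-\gamma1\{u\ge1\}=O\big(\min(u,1/u)^{1/2}\big).$$
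Also $|\partial_u\chi(tu)|\le\epsilon\chi(t)/(u\chi(u))$. Integration by parts then gives, uniformly in $t>0$,
$$\int_0^\infty\Psi(u)u^{-1/2}\chi(tu)du=\gamma\chi(t)-\int_0^\infty I(u)\partial_u\chi(tu)du=\chi(t)(\gamma+O(\epsilon)).$$
Fix $\epsilon$ so that the $O(\epsilon)$ term is at most $|\gamma|/2$. Let $Y(x)=\sum_la_l\psi(lx)$ and $\Theta=\sum_{m,l}a_ma_l(ml)^{-1/2}\chi(l/m)$. Since $a\ge0$, the last display and the identity in (10) give
$$\Big|\int_0^\infty GY\Big|\ge\frac{|\gamma|}2\Theta,\qquad\|G_0\|_\delta^2\le C\Theta .$$

Next, $\chi(mx)\chi(lx)\le\chi(l/m)^{1/2}\chi(mx)^{1/2}$. By Schur's test with the vector $(l^{-1/2})$,
$$\int_0^\infty Y^2\le C\sum_{m,l}a_ma_l(ml)^{-1/2}\chi(l/m)^{1/2}\le C|a|_2^2 .$$
Since $\psi$ is decreasing, $|\int_\delta^\infty\Psi(mx)\psi(lx)dx|\le Cm^{-1}l^{-1/2-\epsilon}$. Thus $|\int_\delta^\infty GY|\le Cm_0^{-1/2}|a|_2^2$. Collecting these bounds,
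$$|a|_2^2\le C\|G\|_\delta^2+C\|G\|_\delta|a|_2+Cm_0^{-1/2}|a|_2^2 ,$$
which proves the claim for large $m_0$. ■

We turn to the variance. Let $\mathcal K(u,z)$ be the kernel, between $u$ and $u+z$, of the projection in $L^2(\mathbb R)$ onto the splines of degree $p$ with integer knots. It has period one in $u$. As in (7), it is Lipschitz, with $|\mathcal K|+|\nabla\mathcal K|\le Ce^{-c|z|}$. Its Fourier coefficients in $u$ therefore satisfy $\sum_jj^2\|\mathcal K_j\|_2^2<\infty$, so
$$\mathcal K(u,z)=\sum_j\mathcal K_j(z)\operatorname{ex}(ju),\qquad\sum_j|j|^{1/4}\|\mathcal K_j\|_2<\infty. \tag{11}$$
For $1/2\le l/m\le2$ we also have, uniformly in $u$,
$$\|l\mathcal K(u,l\,\cdot)-m\mathcal K(u,m\,\cdot)\|_2\le C\sqrt m\,|l/m-1|. \tag{12}$$
The same bound holds for $\|\kappa_l-\kappa_m\|_2$, where $\kappa_m(z)=m\mathcal K_0(mz)$. Finally, let $\sigma_0^2=\int_0^1\sigma^2(x)dx$, and let $\widetilde K_m(x,z)=\sqrt{f(x)f(x+z)}\,K_m(x,x+z)$, set to zero when $x+z\notin[0,1]$.

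**Lemma 4** *We have $|V_{ml}|\le C\min(m,l)$, and $w'Vw\asymp D(w)$ on $\mathcal H$. For all $x\in[0,1]$ and all real $v$,*
$$\|\widetilde K_m(x,\cdot)-m\mathcal K(mx,m\,\cdot)\|_2\le C\big(1+\sqrt m\,e^{-cm\operatorname{dist}(x)}\big), \tag{13}$$
$$\big|\,\|v\|_V-\sigma_0\|\kappa_v\|_2\big|\le C|v|_1+C\Big(\sum_mmv_m^2\Big)^{1/2}. \tag{14}$$

**Proof:** The operator $P_mP_l\sigma^2$ has bounded norm and rank at most $\min(m,l)+p$. This bounds $V_{ml}$. It also bounds $w'Vw$ from above, since $D(w)=\sum_{m,l}w_mw_l\min(m,l)$.

For the lower bound, note that $w'Vw$ is the squared Hilbert–Schmidt norm of $\sigma P_w$. Take an interval on which $\sigma\ge c$. Let $\varphi_j$ be its orthonormal sine functions, extended by zero and divided by $\sqrt f$. By (7) and Hölder continuity, $\|(I-P_m)\varphi_j\|\le C(j/m)^\alpha$. So $\langle\varphi_j,P_m\varphi_j\rangle$ is always non-negative, and it is at least $1/2$ when $m\ge C_0j$, for some integer $C_0$. Hence
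$$w'Vw\ge\sum_j\|\sigma P_w\varphi_j\|^2\ge c\sum_j\langle\varphi_j,P_w\varphi_j\rangle^2\ge c\sum_jW_{C_0j}^2 .$$
Also $w'Vw\ge\|\sigma\|^2$, because $P_w$ reproduces constants. As $W_j$ is non-increasing, $w'Vw\ge cD(w)$.

For (13), let $s(y)=m\mathcal K(mx,m(y-x))$. Extend any $h\in S_m$ to the line by its B-spline series, which changes its norm by a bounded factor. Then $\int_{\mathbb R}sh=h(x)$, so
$$\langle s/f(x)-K_m(x,\cdot),h\rangle=\int_0^1sh\,\big(f/f(x)-1\big)-\int_{\mathbb R\setminus[0,1]}sh .$$
The right side is at most $C\sqrt m(m^{-\alpha}+e^{-cm\operatorname{dist}(x)})\|h\|$. Take $h=s/f(x)-K_m(x,\cdot)$ on $[0,1]$. Using the continuity of $f$ and the decay of $s$ once more, we obtain (13).

For (14), note that $\|v\|_V^2=\int\sigma^2(x)\|\widetilde K_v(x,\cdot)\|_2^2dx$. The right side of (13) is bounded in $L^2(dx)$, so replacing each $\widetilde K_m$ by $m\mathcal K(mx,mz)$ costs $C|v|_1$. In the expansion (11), the term $j=0$ is $\kappa_v$. By Parseval's identity in $x$, each term $j\ne0$ has norm $\|\mathcal K_j\|_2(\sum_mmv_m^2)^{1/2}$ in $L^2(dx\,dz)$. ■

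**Proof of Proposition 1(b) and (c):**

Part (b) is contained in Lemmas 3 and 4. For $w\in\mathcal H$ and $N>0$,
$$\sum_{m\le N}w_m\le N^{r+1/2}|a|_2,\qquad\sum_{m>N}w_m\le\sqrt{D(w)/N}. \tag{15}$$
The left sides add to one. Taking $N=k$ gives $R(w)\ge ck$, while uniform weights on $(k,2k]$ give $R\le Ck$. If $R(w)\le Ak$, taking $N$ to be a large multiple of $k$ gives $n|a|_2^2\ge ck$, and taking it to be a small multiple gives $D(w)\ge ck$. ■

We record two consequences. Splitting the first sum at $m=k$, and using $\sqrt m\le\sum_{j\le m}j^{-1/2}$ in the second, we find for $w\in\mathcal H$ that
$$\sqrt n|a|_1\le C\sqrt{kR(w)},\qquad\sum_mw_m\sqrt m\le C\sqrt{R(w)\log n}. \tag{16}$$
Let $w^*$ and $w^\circ$ minimize $R$ over $\mathcal H$ and $\mathcal A_n$ respectively, and put $R^*=R(w^*)$. The first-order conditions give
$$R(w-w^*)\le R(w)-R^*\ \text{ on }\mathcal H,\qquad R(w-w^\circ)\le R(w)-R(w^\circ)\ \text{ on }\mathcal A_n. \tag{17}$$

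An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $U\prec B$ if, for every $\epsilon>0$, $|U|\le n^\epsilon B$ w.o.p. All such bounds below are uniform in their indices. They therefore hold simultaneously over polynomially many indices. We use three standard inequalities in this form.

- A sum of $n$ independent centered Hilbert space variables, each bounded by $B$, has norm $\prec B\sqrt n$ (Pinelis, 1994).
- For a matrix $G$ depending only on the regressors, $e'Ge$ differs from its conditional mean by $\prec\|G\|_F$, the Frobenius norm. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- For independent copies of a vector of dimension at most $n$, with length at most $B\le\sqrt n$ and bounded second moment matrix, the sample second moment matrix has error $\prec B/\sqrt n$ in operator norm (Tropp, 2012).

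The knots of all $M$ models cut $[0,1]$ into cells with lengths between $M^{-2}$ and $M^{-1}$. Let $\mathcal F$ be the space of functions that are polynomials of degree at most $r$ on each cell, and let $\Pi$ be the projection onto $\mathcal F$. Then $\mathcal F$ contains every $S_m$, and $\sqrt n\sup|g-\Pi g|\le Ck^{1-\alpha}$. Also $\sup|h|\le CM\|h\|$ on $\mathcal F$. With $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$, it follows that w.o.p.
$$\big|\|h\|_n^2-\|h\|^2\big|+\big|\|\sigma h\|_n^2-\|\sigma h\|^2\big|\le n^{-1/7}\|h\|^2\qquad\text{for all }h\in\mathcal F. \tag{18}$$

Define $Z\in\mathcal F$ by $\langle h,Z\rangle=n^{-1/2}\sum_ie_ih(x_i)$ for all $h\in\mathcal F$. By (18) and Assumption 1.4,
$$\langle h,Z\rangle\prec\|h\|\qquad\text{for non-random }h\in\mathcal F. \tag{19}$$
Put $\beta_m=\sqrt n\,\Pi b_m$. Let $\mathcal C(w)=nCV_n(w)-\sum_ie_i^2-2\sum_ie_i(g-\Pi g)(x_i)$, which has the same minimizers as $CV_n$.

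**Lemma 5** *There are $\delta_m\in S_m$ such that*
$$\sqrt n(\widehat g_m-g)=P_mZ-\sqrt nb_m+\delta_m,\qquad\|\delta_m\|\prec m/\sqrt n+m^{1/2-r}. \tag{20}$$
*Also*
$$\langle P_mZ,P_lZ\rangle-V_{ml}\prec\sqrt m+\sqrt l. \tag{21}$$
*With overwhelming probability, simultaneously for all $w\in\mathcal H$,*
$$nISE_n(w)=R(w)-2\langle\beta_w,P_wZ\rangle+O(n^{-\eta}R(w)), \tag{22}$$
$$\mathcal C(w)=R(w)+2\langle\beta_w,(I-P_w)Z\rangle+O(n^{-\eta}R(w)). \tag{23}$$

**Proof:** Let $\widehat Q_m$ be the sample Gram matrix of an orthonormal basis of $S_m$, viewed as an operator on $S_m$. By (7), $\|\widehat Q_m-I\|\prec\sqrt{m/n}$. The normal equations give
$$\sqrt n(\widehat g_m-P_mg)=\widehat Q_m^{-1}(P_mZ+\mu_m),\qquad\mu_m=n^{-1/2}\sum_iK_m(\cdot,x_i)b_m(x_i).$$
The summands of $\mu_m$ are centered and have norm $O(m^{1/2-r})$, so $\|\mu_m\|\prec m^{1/2-r}$. By (19), $\|P_mZ\|\prec\sqrt m$. This proves (20).

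For $l\le m$, write $\|(P_m\pm P_l)Z\|^2=e'Ge$. On the event (18), $G$ has bounded norm and rank $O(m)$. Hence $e'Ge-\sum_i\sigma^2(x_i)G_{ii}\prec\sqrt m$. The last sum has independent terms of size $O(m/n)$ and mean $V_{mm}\pm2V_{ml}+V_{ll}$. Polarization gives (21).

By (16) and (21), $\|P_wZ\|^2-w'Vw\prec\sqrt{R(w)}$, simultaneously in $w$. Since $R(w)\ge ck$ and $\|\delta_w\|\prec1$, expanding the squared norm of the average of (20) gives (22).

For (23), write $\tilde e_{mi}=e_i+d_{mi}$, where $d_{mi}=(g-\widehat g_m)(x_i)+h_{mi}\tilde e_{mi}$. Since $h_{mi}\le Cm/n$ w.o.p., the vector $(h_{mi}\tilde e_{mi})_i$ has length $\prec m/\sqrt n$. Apply (18) to $\Pi g-\widehat g_w$, and use $1-\alpha<1/2$ and $nISE_n(w)\le CR(w)$. This gives
$$|d_w|_2^2=nISE_n(w)+O(n^{-\eta}R(w)).$$

Next let $H_m$ be the hat matrix, $\mathbf b_m=(b_m(x_i))_i$, and $T_m=\operatorname{diag}(1-h_{mi})^{-1}(I-H_m)-I$. Then $d_m=\mathbf b_m+T_m\mathbf b_m+T_me$. The matrix $T_m$ has zero diagonal, and $\|T_m\|_F\le C\sqrt m$ w.o.p. Also
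$$|T_m\mathbf b_m|_2\le C(m/n)|\mathbf b_m|_2+C\|\mu_m\|\prec1 .$$
Therefore $e'd_m-e'\mathbf b_m\prec\sqrt m$. By (16), $e'd_w-e'\mathbf b_w\prec\sqrt{R(w)}$. Combining these bounds with (22) proves (23). ■

**Proof of Proposition 1(a):**

For non-random $w$, (19) gives $\langle P_w\beta_w,Z\rangle\prec\sqrt{R(w)}$. By (22), $nISE_n(w)=R(w)(1+O(n^{-\eta}))$ w.o.p. On this event the truncation at $n$ does not bind, and the complement contributes $O(n^{1-A})$ for every $A$. ■

**Proof of Theorem 1:**

Condition on regressors that satisfy (18). Then $Z$ is Gaussian, and its covariance $\Sigma$ satisfies $\langle h,\Sigma h\rangle=\|\sigma h\|^2+o(1)\|h\|^2$ uniformly on $\mathcal F$. We use Gaussian concentration in the form given by Pisier (1986): if $U$ is a locally Lipschitz function of a standard normal vector and $q\ge2$, then
$$\|U-\mathbb EU\|_{L^q}\le C\sqrt q\,\big\||\nabla U|\big\|_{L^q}. \tag{24}$$

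*Step 1: the upper bounds.* Let $Y$ be any centered Gaussian element of $\mathcal F$ with bounded covariance. Put $\xi_m=m^r\langle b_m,Y\rangle$ and, for fixed $B\ge0$,
$$T_B^2=\sum_{m>Bk}(|\xi_m|-m/k)_+^2 .$$
The $\xi_m$ have bounded variances, so $\mathbb ET_B^2\le Ck/(1+B)^2$. The upper bound in Lemma 3 implies by duality that $\sum_m\xi_m^2\le C\|Y\|^2$. Thus $T_B$ is Lipschitz in $Y$, and $T_B\le C\sqrt k/(1+B)$ w.o.p.

Since $\langle\beta_w,Y\rangle=\sqrt n\sum_ma_m\xi_m$, Lemma 3 and (16) give
$$|\langle\beta_w,Y\rangle|\le\sqrt n|a|_2T_0+\sqrt n\sum_ma_m\frac mk\le C\sqrt{R(w)}\,(T_0+\sqrt k). \tag{25}$$
If $B\ge1$ and $\xi_m=0$ for $m\le Bk$, the same argument gives
$$|\langle\beta_w,Y\rangle|\le C\sqrt{R(w)}\,T_B+k/B. \tag{26}$$

Apply (25) to $Z$ and to each $P_lZ$. By Lemma 5, both $\mathcal C(w)$ and $nISE_n(w)$ are within $C\sqrt{kR(w)}+o(R(w))$ of $R(w)$. Hence, for a constant $A$, w.o.p. $\widehat w$ lies in the convex set $\mathcal W=\{w\in\mathcal H:R(w)\le Ak\}$, and $nISE_n(\widehat w)\le Ck$. On $\mathcal W$ we have $\|\beta_w\|+\|P_wZ\|\le C\sqrt k$.

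*Step 2: the criterion near $w^*$.* Fix $\delta\in(0,1)$ and put $B=1/\delta$. Let $Z_1$ be the projection of $Z$ onto the span of $\{\beta_m:m\le Bk\}$, so that $\|Z_1\|\le C\sqrt{Bk}$ w.o.p. By (26), $|\langle\beta_w,Z-Z_1\rangle|\le C\delta k$ on $\mathcal W$. By (19), the inner products of $\beta_{w^*}$ with $Z$, $Z_1$ and every $P_lZ$ are $\prec\sqrt k$.

If $R(w-w^*)\le\delta^2k$, then $\|\beta_w-\beta_{w^*}\|\le\delta\sqrt k$. So (23) gives, w.o.p.,
$$\mathcal C(w)\ge R^*-C\sqrt\delta\,k\qquad\text{for all }w\in\mathcal W\text{ with }R(w-w^*)\le\delta^2k, \tag{27}$$
where $C$ does not depend on $\delta$.

*Step 3: a smaller value elsewhere.* For $m$ in the range $(Bk,2Bk]$, with a new constant $B$, let $U_m=\langle\beta_m,(I-P_{w^*})Z\rangle$. For $s\in S_l$, (7) gives
$$|\langle b_m,s\rangle|=|\langle b_m,(I-P_m)s\rangle|\le Cm^{-r}\min(1,l/m)\|s\| .$$
Therefore
$$\|P_{w^*}b_m\|\le Cm^{-r}\sum_lw_l^*\min(1,l/m)\le Cm^{-r}\sqrt{D(w^*)/m}\le Cm^{-r}/\sqrt B .$$
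On the other hand, by Lemma 2, $m^{2r}\|\sigma b_m\|^2\to\|\sigma g^{(r)}\|^2\int_0^1\mathcal B^2>0$.

Fix $B$ large. Then each $U_m$ has standard deviation of exact order $k$. By Lemma 3 their correlation matrix has bounded norm, so the sum of all the absolute correlations is $O(k^{3/2})$.

Let $\lambda_m=\frac12\partial_mR(w^*)-R^*$, which is non-negative by optimality. By the Cauchy–Schwarz inequality for the form $R$, and by (2), the average of $\lambda_m$ over the range is at most $C_1k$. So at least half of the indices have $\lambda_m\le2C_1k$. Each of these satisfies $\lambda_m+U_m\le-k$ with probability bounded away from zero.

Functions of two jointly normal variables have correlation at most the absolute correlation of the variables (Gebelein, 1941). Chebyshev's inequality thus shows that, with probability approaching one, at least $ck$ indices satisfy $\lambda_m+U_m\le-k$. Let $v$ be uniform on these indices. By (2), $R(v)\le Ck$. For $w=(1-t)w^*+tv$, (23) gives
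$$\mathcal C(w)=R^*+2t\sum_mv_m(\lambda_m+U_m)+O(t^2k)+o(k)\le R^*-ck$$
for a small fixed $t$. Take $\delta$ small and compare with (27). By (17), with probability approaching one,
$$R(\widehat w)-R^*\ge R(\widehat w-w^*)>\delta^2k .$$
This proves the lower bound for the first ratio.

*Step 4: the realized error.* By (22), it remains to show that $\langle\beta_{\widehat w},P_{\widehat w}Z\rangle\le o(k)$. We use Gaussian integration by parts, as Meyer and Woodroofe (2000) do for constrained least squares.

By (16) and Lemma 4, a centered Gaussian process on $\mathcal W$ with covariance $v'Vw$ has expected supremum at most $C\sqrt k\log n$. Sudakov's inequality states that the logarithm of the number of balls of radius $t$ needed to cover the index set is at most $C(\mathbb E\sup/t)^2$ (Ledoux and Talagrand, 1991). So $\mathcal W$ is covered by $\exp(C\log^4n)$ non-random convex sets
$$\mathcal W_v=\{w\in\mathcal W:\|w-v\|_V\le\sqrt k/\log n\},\qquad v\in\mathcal W .$$
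By (21), $\|(P_w-P_v)Z\|=o(\sqrt k)$ on $\mathcal W_v$, uniformly in $v$, w.o.p.

By (7), Schur's test and the continuity of $\sigma$, we have $\|P_m\sigma-\sigma P_m\|\to0$. By (15), the weight on $m\le\sqrt k$ vanishes uniformly on $\mathcal W$. Thus $\|P_v\sigma-\sigma P_v\|\to0$ uniformly on $\mathcal W$. Since $(I-P_v)P_v$ is positive semi-definite, there is a positive sequence $\epsilon_n\to0$ with
$$\langle(I-P_v)h,\Sigma P_vh\rangle\ge-\epsilon_n^2\|h\|^2,\qquad h\in\mathcal F,\ v\in\mathcal W. \tag{28}$$

Fix a center $v$. For $y\in\mathcal F$, let $\beta(y)$ be the value of $\beta_w$ at a minimizer of $R(w)+2\langle\beta_w,y\rangle$ over $\mathcal W_v$. As in (17), this objective exceeds its minimum by at least $\|\beta_w-\beta(y)\|^2$. Hence $\beta(y)$ is unique and 1-Lipschitz. It is the gradient of one half of the minimum value, which is concave in $y$.

Let $Y$ be an independent standard normal element of $\mathcal F$, and take $y=(I-P_v)Z+\epsilon_nY$. The matrix $\mathbf J=-\mathbb E\nabla\beta(y)$ is symmetric and positive semi-definite. Integration by parts and (25) give
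$$\epsilon_n\operatorname{tr}\mathbf J=-\mathbb E\langle\beta(y),Y\rangle\le Ck .$$
Integration by parts and (28) then give
$$\mathbb E\langle\beta(y),P_vZ\rangle=-\operatorname{tr}\big(\mathbf J(I-P_v)\Sigma P_v\big)\le\epsilon_n^2\operatorname{tr}\mathbf J\le C\epsilon_nk .$$

The gradient of $\langle\beta(y),P_vZ\rangle$ has length at most $C(\sqrt k+\|P_vZ\|)$, and $\mathbb E\|P_vZ\|^2\le CD(v)\le Ck$. Apply (24) with $q=\log^5n$, first to $\|P_vZ\|$ and then to this inner product. The inner product exceeds its mean by more than $C\sqrt{qk}$ with probability at most $e^{-q}$. Hence w.o.p. it is at most $o(k)$ for all centers at once.

Finally, choose $v$ with $\widehat w\in\mathcal W_v$. By (23) and (25), $\mathcal C(w)=R(w)+2\langle\beta_w,y\rangle+o(k)$ on $\mathcal W_v$. Since $\widehat w$ minimizes $\mathcal C$, we have $\|\beta_{\widehat w}-\beta(y)\|^2=o(k)$. Thus $\langle\beta_{\widehat w},P_{\widehat w}Z\rangle=\langle\beta(y),P_vZ\rangle+o(k)\le o(k)$. ■

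**Proof of Theorem 2:**

Write $w=w^*$ and $a_m=w_mm^{-r}$. Put $\nu=k^{-r-1/2}$, so that $n\nu^2=k$. By Proposition 1, $|a|_2\le C\nu$ and $D(w)\le Ck$. Fix a small $\epsilon>0$. We construct, for large $n$, an element of $\mathcal A_n$ with $R\le R^*+C\epsilon k$. Only constants with the subscript $\epsilon$ depend on $\epsilon$.

*Step 1: the common differences.* Choose $J$ with $\sum_{j>J}j^{-r}\le\epsilon$. Let $\mathcal D$ be the set of divisors of $d^*=(J!)^N$. For $j\le J$, the proportion of $d\in\mathcal D$ with $jd\notin\mathcal D$ is at most $(\log_2J)/N$. We can therefore fix $N$ so that
$$|j\mathcal D\,\triangle\,\mathcal D|\le\epsilon|\mathcal D|,\qquad j\le J. \tag{29}$$
Such sets are known as multiplicative Følner sets.

*Step 2: trimming.* For a multiple $\ell$ of $L$, put $N_1=\epsilon^2\ell$ and $N_2=d^*\ell/\epsilon$. Since $L/k\to0$, for large $n$ there are $\lceil\epsilon^{-2}\rceil$ choices of $\ell$ with $\ell\ge c_\epsilon k$, $N_2\le\epsilon k$, and disjoint intervals $(N_1,N_2]$. We fix one of them for which
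$$\sum_{N_1<m\le N_2}a_m^2\le\epsilon^2|a|_2^2. \tag{30}$$

Summing over powers of two, $\sum_NN(\sum_{m>N}w_m)^2\le2D(w)$. So there is $N_3\in[k,C_\epsilon k]$ such that, with $W=\sum_{m>N_3}w_m$,
$$N_3W^2\le\epsilon^2k,\qquad\ell^{-1/2}N_3^{-r}\le\epsilon\nu. \tag{31}$$

Split $w=w^-+v+w^+$ according to the ranges $m\le N_2$, $N_2<m\le N_3$ and $m>N_3$. By (15) and (31), $|w^-|_1+|w^+|_1\le C\epsilon$.

*Step 3: smoothing.* Let $\Delta=dt$, where $d$ and $t$ are independent and uniform on $\mathcal D$ and $\{\pm1,\dots,\pm\ell\}$. Then $|\Delta|\le\epsilon N_2$. Define
$$\tilde v_l=\sum_mv_m\mathbb P(m+\Delta=l).$$
Given $m$, $d$ and the sign of $t$, the index $m+\Delta$ is uniform on a union of $\ell/L$ progressions of length $L$. Their terms lie between $d^*\ell$ and $2N_3$. They are admissible once $\bar d\ge d^*$ and $M\ge2N_3$. Hence $\tilde v/|v|_1\in\mathcal A_n$.

The function $\Phi(x)=\mathbb E\operatorname{ex}(\Delta x)$ is real, even and bounded by one. By Parseval's identity for each $d$, by (29), and by the bound on $\Delta$,
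$$\|\Phi\|\le C\ell^{-1/2},\qquad|\Phi(jx)-\Phi(x)|\le\epsilon\ \ (1\le|j|\le J),\qquad|1-\Phi(x)|\le2\pi\epsilon N_2\operatorname{dist}(x). \tag{32}$$

*Step 4: the bias.* We show that $\|b_{\tilde v}-\Phi b_w\|\le C\epsilon\nu$. In this step, sums over $m$ without limits run over $(N_2,N_3]$.

We have $b_{\tilde v}=\mathbb E\sum_mv_mb_{m+\Delta}$. The remainders in Lemma 2 contribute $O(N_2^{1/2-\alpha}\nu)=o(\nu)$ to this function and to $b_v$. By (10), replacing $(m+\Delta)^{-r}$ by $m^{-r}$ costs $C\epsilon\nu$. It is therefore enough to compare $\mathbb E\sum_ma_m\Psi_{m+\Delta}$ with $\Phi\sum_ma_m\Psi_m$.

With $\hat a(x)=\sum_ma_m\operatorname{ex}(mx)$, the periodic parts differ by
$$\sum_{j\ne0}\mathcal B_j\big(\Phi(jx)-\Phi(x)\big)\hat a(jx).$$
By (32) and the choice of $J$, this has norm at most $C\epsilon\nu$. For the boundary parts, Lemma 1 and (32) give
$$|\mathbb E\Psi_0((m+\Delta)x)-\Phi(x)\Psi_0(mx)|\le C\epsilon e^{-cmx},$$
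and likewise at $x=1$. By (10), these also contribute $C\epsilon\nu$. Thus $\|b_{\tilde v}-\Phi b_v\|\le C\epsilon\nu$.

For the trimmed weights, we use $\sup|b_m|\le Cm^{-r}$ on the two outer ranges and Lemma 3 on $(N_1,N_2]$. By (30)–(32),
$$\|\Phi(b_w-b_v)\|\le C\ell^{-1/2}\sqrt{N_1}\,|a|_2+C\epsilon|a|_2+C\ell^{-1/2}N_3^{-r}\le C\epsilon\nu .$$
Since $|\Phi|\le1$, we conclude that $n\|b_{\tilde v}\|^2\le n\|b_w\|^2+C\epsilon k$.

*Step 5: the variance.* By Lemma 4, $\|w^-\|_V\le C\sqrt{N_2}\,|w^-|_1\le C\epsilon\sqrt k$. By Lemma 4 and (31),
$$|(w-w^+)'Vw^+|\le CW\sum_{m\le N_3}mw_m\le CW\sqrt{N_3D(w)}\le C\epsilon k .$$
Hence $\|v\|_V^2\le\|w\|_V^2+C\epsilon k$.

Since $|\tilde v|_2\le|v|_2\le N_3^r|a|_2$, we have $\sum_mm(\tilde v_m-v_m)^2\le C_\epsilon$. By (14) and (12),
$$\|\tilde v-v\|_V\le C\sum_mv_m\frac{\epsilon N_2}{\sqrt m}+C_\epsilon\le C\epsilon\sqrt k$$
for large $n$.

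Thus $R(\tilde v)\le R^*+C\epsilon k$. As $|v|_1\ge1-C\epsilon$, the same bound holds for $\tilde v/|v|_1$. Therefore $R(w^\circ)/R^*\to1$, and Proposition 1(a) completes the proof. ■

**Proof of Theorem 3:**

By (3), the terms of an admissible progression $\pi$ are within a factor of two of one another. Lemma 3 then gives
$$\|\beta_\pi\|\le C\sqrt{n/L}\sum_m\pi_mm^{-r} .$$
By (19), $\langle\beta_\pi,Z\rangle$ and $\langle\beta_\pi,P_lZ\rangle$ are $\prec\|\beta_\pi\|$, simultaneously for all $\pi$ and $l$. Taking mixtures and using (16), we find simultaneously on $\mathcal A_n$ that
$$|\langle\beta_w,Z\rangle|+|\langle\beta_w,P_wZ\rangle|\prec\sqrt{n/L}\,|a|_1\le CL^{-1/2}R(w).$$

By Lemma 5 and Assumption 3, w.o.p. both $\mathcal C(w)$ and $nISE_n(w)$ equal $R(w)(1+O(n^{-\eta}))$ throughout $\mathcal A_n$. Hence w.o.p.
$$R(\bar w)=R(w^\circ)(1+O(n^{-\eta})),\qquad nISE_n(\bar w)=R(w^\circ)(1+O(n^{-\eta})). \tag{33}$$
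The three statements follow from Theorem 2 and Proposition 1. ■

**Proof of Theorem 4:**

Constants may now depend on $x$. Put $v=\bar w-w^\circ$. By Theorem 2, (17) and (33), w.o.p. $R(\bar w)\le Ck$ and $\|v\|_V\le n^{-\eta}\sqrt k$. The claim about $\|b_{\bar w}\|$ follows from Proposition 1(c). All weights in $\mathcal A_n$ are supported on $m\ge L$.

*Step 1: the bias at $x$.* Choose $\theta\in(1/2,1]$ with $\tau\theta<p$. Let $\pi$ have first term $m$ and difference $d$. Summation by parts and (6) give
$$\Big|\sum_l\pi_ll^{-r}\operatorname{ex}(jlx)\Big|\le m^{-r}\min\Big(1,\frac1{L\operatorname{dist}(jdx)}\Big)\le Cm^{-r}L^{-\theta}(|j|\bar d)^{\tau\theta}.$$
Multiply by $|\mathcal B_j|$ and sum over $j$. The sum converges because $r-\tau\theta>1$. The boundary terms in $\Psi_m(x)$ are exponentially small. With $a_m=\bar w_mm^{-r}$, Lemma 2 gives
$$\sqrt n|b_{\bar w}(x)|\le C\bar d^{\,p}L^{-\theta}\sqrt n|a|_1+CL^{1/2-\alpha}\sqrt n|a|_2 .$$
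By (2), (16) and Assumption 3, this is at most $n^{-\eta}\sqrt k$.

By (7), (16) and (20), we also have $|\delta_{\bar w}(x)|\le n^{-\eta}\sqrt k$ w.o.p. Therefore
$$\sqrt n\big(\widehat g_{\bar w}(x)-g(x)\big)=\langle K_{\bar w}(x,\cdot),Z\rangle+o_p(\sqrt k). \tag{34}$$

*Step 2: the kernel at $x$.* We claim that, for $\pi$ as above,
$$\|\widetilde K_\pi(x,\cdot)-\kappa_\pi\|_2\le n^{-\eta}\sqrt m. \tag{35}$$
By (13), up to $O(1)$ the function on the left is $\sum_l\pi_l\{l\mathcal K(lx,lz)-\kappa_l(z)\}$. Cut the progression into runs of $\lfloor\sqrt L\rfloor$ terms, leaving a remainder of weight at most $L^{-1/2}$. In a run with first term $l_0$, replace the summand by $l_0\mathcal K(lx,l_0z)-\kappa_{l_0}(z)$. By (12), these changes cost $C\sqrt{m/L}$.

Put $\theta'=1/(4\tau)$. By (11) and (6), the average over each run now has norm at most
$$C\sqrt m\sum_{j\ne0}\|\mathcal K_j\|_2\big(\sqrt L\operatorname{dist}(jdx)\big)^{-\theta'}\le C\sqrt m\,\bar d^{\,1/4}L^{-\theta'/2}.$$
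This proves (35).

We also have $(\sum_ll\pi_l^2)^{1/2}\le\sqrt{2m/L}$. Taking mixtures and using (14), (16) and (35), we obtain for both $u=v$ and $u=w^\circ$
$$\sqrt{f(x)}\,\|K_u(x,\cdot)\|=\|\widetilde K_u(x,\cdot)\|_2=\|u\|_V/\sigma_0+O(n^{-\eta}\sqrt k).$$
So $\|K_{w^\circ}(x,\cdot)\|^2\asymp k$. Also, for some fixed $\eta_1\in(0,1)$, w.o.p.
$$\|K_v(x,\cdot)\|\le n^{-\eta_1}\sqrt k. \tag{36}$$

*Step 3: the estimated weights.* Consider the functions $y\mapsto\kappa_t(y-x)/\sqrt{f(y)}$ for $t=(1+n^{-\eta_1})^j\le2M$, $j\ge0$. Let $E$ be the span of their projections onto $\mathcal F$, and let $\Pi_E$ be the projection onto $E$.

The dimension of $E$ is $O(n^{\eta_1}\log n)$, so $\|\Pi_EZ\|\prec n^{\eta_1/2}$ by (19). By (12) and (35), each $K_\pi(x,\cdot)$ is within $n^{-\eta}\sqrt m$ of $E$. So (19) gives $\langle(I-\Pi_E)K_\pi(x,\cdot),Z\rangle\prec n^{-\eta}\sqrt m$, simultaneously in $\pi$. Since $v$ is a difference of two mixtures, (16) and (36) yield
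$$|\langle K_v(x,\cdot),Z\rangle|\le\|K_v(x,\cdot)\|\,\|\Pi_EZ\|+|\langle(I-\Pi_E)K_v(x,\cdot),Z\rangle|=o_p(\sqrt k).$$
We may therefore replace $\bar w$ by the non-random $w^\circ$ on the right side of (34).

*Step 4: normality and the standard error.* Put $h=K_{w^\circ}(x,\cdot)$ and $s_n^2=\|\sigma h\|^2$. By (7), $h$ is negligible outside any fixed neighborhood of $x$. Since $\sigma$ is continuous and $\sigma(x)>0$, we have $s_n^2\asymp k$. As $\sup|h|\le CM$,
$$\frac{\mathbb E(e_i^4h(x_i)^4)}{ns_n^4}\le\frac{CM^2}{nk}\longrightarrow0 .$$
Lyapunov's theorem gives $\langle h,Z\rangle/s_n\xrightarrow{d}N(0,1)$. Chebyshev's inequality gives $n^{-1}\sum_ie_i^2h(x_i)^2/s_n^2\xrightarrow{p}1$.

In (5), $n\omega_i(x)=\widehat h(x_i)$, where $\widehat h=\sum_m\bar w_m\widehat Q_m^{-1}K_m(x,\cdot)\in\mathcal F$. By (18), (36) and the bound on $\widehat Q_m-I$, w.o.p. $\|\widehat h-h\|_n\le n^{-\eta}\sqrt k$. In addition $\max_i|e_i|\prec1$, and by (20) and (7), $\sup|\widehat g_{\bar w}-g|\prec L^{-r}+M/\sqrt n$. The triangle inequality now gives $\sqrt n\,\widehat s(x)/s_n\xrightarrow{p}1$, which completes the proof. ■

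**Proof of Proposition 2:**

Let $j$ be the denominator of $x_0$, and put $N=Bk$ with $B\ge1$. No model with $m\le N$ has a knot in $(x_0,x_0+1/(jN))$. By (15), $W=\sum_{m>N}w_m\le C/\sqrt B$. On this interval, $b_w$ therefore equals $(1-W)g$, minus a polynomial of degree $p$, plus a function bounded by $CWN^{-r}$.

Take the $r$th difference of $b_w$ at $x_0$ with step $t=1/((r+1)jN)$. It equals
$$(1-W)t^r\big(g^{(r)}(x_0)+o(1)\big)+O(WN^{-r}).$$
For a large fixed $B$, its absolute value is at least $ck^{-r}=c\sqrt k\sqrt{k/n}$. It is also at most $2^r$ times the supremum of $|b_w|$ on the interval. ■
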